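# A randomly thinned kd-tree to approximate the viability kernel of a fully actuated blackbox system

Claude

*Autonomous unpublished manuscript*

## or how to throw away most of the potato

**Abstract.** We study how many calls to a blackbox model are needed to approximate a viability kernel in $\mathbb R^n$, with a guarantee valid at every point. The model is $\dot x=b(x)+A(x)u$, $|u|\le1$, with $A$ invertible and coefficients of Hölder smoothness $s\ge1$. The tolerance $\varepsilon$ bears on the velocity. Deterministic algorithms need order $\varepsilon^{-n/s}$ calls, as many as a grid. We show that randomization does polynomially better, provided the states close to the boundary of the constraints, or to a marginal equilibrium, occupy little volume. For constraints with a boundary of finite Minkowski content, this holds for almost every control bound. For $s\ge2$, the optimal number of calls is then $\varepsilon^{-\max\{(n-1)/s,\ n/(s+1/2)\}}$ up to logarithms, so exactly one dimension is gained when $n\ge2s+1$. For Lipschitz models and $n\ge3$, at least half a dimension is gained. One run serves all targets and all horizons $T\in[1,\infty]$. For $s\ge2$, the method extends to second-order systems with fully actuated forces. We count calls and storage, not arithmetic operations.

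**Key words.** viability kernel, kd-tree, blackbox, oracle complexity, randomized algorithm, maximum principle

## 1. Introduction.

### 1.1. Motivation.

The viability kernel of a control system is the set of states from which some trajectory satisfies given constraints, up to a horizon $T$ or forever [4]. When the system is an expensive simulation, the number of calls to the model is a major part of the cost of computing this set. The classical algorithm [13] calls the model on a regular grid.

Rouquier, Alvarez, Reuillon and Wuillemin [12] showed that a kd-tree refined only along the boundary learns *one* regular set at a cost close to that of a grid of dimension $n-1$. They insisted on a guarantee at every point, because their purpose was to chain such sets, one per time step, until the kernel is obtained. The convergence of this approach is proved in [3]. However, the successive boundaries sweep a region of full dimension, so the gain made at each step need not survive the chaining.

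We ask whether a dimension can be gained *for the whole computation*, still with a guarantee at every point. In continuous time, we show that no deterministic algorithm can do so in the worst case. A randomized algorithm can, for fully actuated systems of smoothness $s\ge2$ in dimension $n\ge2s+1$, under a volume condition stated in Section 2.2.

Other methods save work by tracking the current boundary [11], or by refining only near the optimal trajectories between two given sets [2]. They are deterministic. The sample complexity of reachable sets has recently been determined for independent trajectory endpoints [8], a setting in which the algorithm does not choose its calls. We know of no earlier randomized algorithm that beats the worst-case exponent of the grid for viability kernels.

### 1.2. Representing the model with a thinned kd-tree.

We use the tree to represent the model instead of the sets. Each zone carries a small correction to the approximation given by larger zones. We compute only a random fraction of these corrections and amplify them to compensate. The resulting model may be far from $\varepsilon$-accurate pointwise. We prove that it nevertheless has the right viability kernels.

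Table 1.1 gives the exponents of $1/\varepsilon$ in the number of calls.

| | deterministic | randomized, upper bound | randomized, lower bound |
|---|---|---|---|
| $s\ge2$, $n\ge2s+1$ | $n/s$ | $(n-1)/s$ | $(n-1)/s$ |
| $s\ge2$, $n\le2s+1$ | $n/s$ | $n/(s+\frac12)$ | $n/(s+\frac12)$ |
| $1\le s<2$ | $n/s$ | $\max\{\frac ns-\frac12,\frac{4n}{5s}\}$ | $(n-1)/s$ |

TABLE 1.1. *Exponents under H1 and H2 below, when the quantity $I$ of Section 2.2 is polylogarithmic. The last row leaves a gap.*

The multilevel sampling comes from the work of Heinrich and Sindambiwe on parametric integration [7]. Our exponent for $s\ge2$ is theirs for one integration variable and $n-1$ parameters, and our lower bounds use rows of bumps as in that theory. For a single uncontrolled trajectory, randomization is known to gain half a derivative [6].

The new difficulty is that the controller can steer towards favourable sampling errors. Mao and Rubinstein [9] meet the same overfitting for paths in a weighted grid, and obtain a quasi-polynomial saving by straightening the paths. Here we show that collecting errors never pays. The detours it requires put the endpoint deeper inside the true reachable set than the collected errors can compensate.

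## 2. Definitions and notations.

### 2.1. Problem description.

Let $n\ge2$. The search space $Q$ is a unit cube containing the origin. The inputs are

1. a known compact constraint set $K\subseteq Q$,
2. a blackbox model $f(x,u)=b(x)+A(x)u$, where $u$ lies in the closed unit ball $B$.

A *call* returns $b(x)$ and $A(x)$ at a chosen point, which amounts to $n+1$ evaluations of the velocity. We identify $f$ with the function $(b,A)$ and assume, for known $s\ge1$ and $M\ge1$:

**H1:** On $\mathbb R^n$, the derivatives of $f$ up to order $k=\lceil s\rceil-1$ are bounded by $M$, and those of order $k$ are $(s-k)$-Hölder with constant $M$. In particular, $s=1$ means Lipschitz.

**H2:** $A(x)$ is invertible and $\|A(x)^{-1}\|\le M$.

A *$\rho$-trajectory* of $f$ solves $\dot x=f(x,u(t))+w(t)$ with measurable $|u|\le1$ and $|w|\le\rho$. A *trajectory* is a $0$-trajectory.

Given a horizon $T\in[1,\infty]$ and a closed target $Z\subseteq K$, let $V_\rho(f)$ be the set of states from which a $\rho$-trajectory stays in $K$ until time $T$ and ends in $Z$. There is no final condition when $T=\infty$. For $Z=K$, the set $V_0(f)$ is the viability kernel.

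An *answer at tolerance $\varepsilon$* is a set $W$ such that
$$V_0(f)\subseteq W\subseteq V_\varepsilon(f).$$
Thus no viable point is lost, and every accepted point is viable up to an error $\varepsilon$ on the velocity. Interpolating $f$ on a grid gives such an answer with $O(\varepsilon^{-n/s})$ calls.

### 2.2. Notations.

- $\varepsilon=2^{-sJ}$ with $J$ a large integer, and $\delta_j=2^{-j}$ for $0\le j\le J$.
- $\theta=\min(1,s/2)$ and $\alpha=\max\{(n-\theta)/s,\ n/(s+\theta/2)\}$.
- $D(x)=\min(1,d(x,\partial K))$.
- $\nu(x)=\min(1,\min_{|u|=1}|f(x,u)|)$. It vanishes at the *marginal equilibria*, where staying at rest takes the full control.
- $\lambda=\nu D$ on $K$, and $\lambda=D$ outside $K$. This function is Lipschitz.
- $\mu$ is the Lebesgue measure, and
$$I=\int_Q\frac{dx}{\varepsilon+\lambda(x)}.$$

Constants $C,c>0$ depend only on $n,s,M$. So does $L\ge1$, which bounds all speeds below, as well as the Lipschitz constants of $f(\cdot,u)$, of $\lambda$, and of the models $\phi_j$ of Section 4.2.

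We fix a sufficiently small constant $c_0\le1/(8L)$ and put $\tau_j=c_0\delta_j^{1-\theta}$. The constants of Section 4 do not depend on $c_0$. All statements assume that $J$ is large enough in terms of $n,s,M$.

### 2.3. Sketch of the method.

An extremal trajectory crosses many small zones, so it feels only an average of their corrections. A sample suffices to estimate this average.

Averaging fails near $\partial K$, where a small excursion can be fatal, and near marginal equilibria, where an extremal can linger. We therefore first build a tree that is fine where $\lambda$ is small, in the manner of [12]. We then sample zones at a rate proportional to $1/\lambda$.

## 3. Algorithm.

A *zone of level $j$* is a cube of side $\delta_j$ in the dyadic subdivision of $Q$ and its integer translates. Inside $Q$, it is a kd-tree node of depth $nj$. We write $x_z$ for the center of a zone $z$, and $z^*$ for the concentric open cube of twice the side.

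### 3.1. Locate the sensitive states.

Start from $Q$. Divide a zone $z$ of level less than $J$ whenever $\lambda(x_z)\le2L\operatorname{diam}z$. Each test takes one call.

On a leaf that fails this inequality, put $\tilde\lambda=\lambda(x_z)/2$. On the other leaves and outside $Q$, put $\tilde\lambda=0$. Then, on $Q$,
$$\tilde\lambda\le\lambda\le3\tilde\lambda+C\delta_J.\tag{3.1}$$

### 3.2. Attach a correction to each zone.

At each level, take a smooth partition of unity $(\psi_z)$, made of scaled translates of one function, with $\psi_z$ supported in $z^*$. Let $P_z$ be the tensor interpolation polynomial of $f$, of degree $\lceil s\rceil-1$ in each variable, on a fixed pattern of points of $z$. Put
$$f_j=\sum_{z\text{ of level }j}\psi_zP_z,\qquad d_z=\psi_z\,(f_j-f_{j-1})\quad(z\text{ of level }j\ge1).$$
Each $d_z$ is determined by $O(1)$ calls. For $k\le2$,
$$|f-f_j|\le C\delta_j^s,\quad|\nabla f_j|\le C,\quad|\nabla^2f_j|\le C\delta_j^{2\theta-2},\quad|\nabla^kd_z|\le C\delta_j^{s-k}.\tag{3.2}$$
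Indeed, let $P$ be the Taylor polynomial of $f$ at $x$. For the zones of level $j$ or $j-1$ near $x$, the polynomial $P_z-P$ is $O(\delta_j^s)$ on $z$. Its derivatives of order $k$ at $x$ are therefore $O(\delta_j^{s-k})$. Summing against the partitions of unity gives (3.2).

### 3.3. Thin the tree and produce a surrogate model.

Let $\mathcal Z_j$ be the set of zones of level $j$ such that $z^*$ meets $Q$. For $1\le j\le J$ and $z\in\mathcal Z_j$, draw independent Bernoulli variables $\xi_z$ with means
$$\pi_z=\min\Big(1,\frac{a_j}{\tilde\lambda(x_z)}\Big),\qquad a_j=\frac{J^6\,\delta_j^{2s+1}}{\varepsilon^2\,\tau_j},$$
where $\pi_z=1$ if $\tilde\lambda(x_z)=0$. Compute $d_z$ only when $\xi_z=1$, and output the model defined on $Q$ by
$$g=f_0+\sum_{j=1}^J\sum_{z\in\mathcal Z_j}\frac{\xi_z}{\pi_z}\,d_z.$$
Evaluating $g$ at a point involves $O(J)$ zones and no call.

Fix $C_1\ge1$ such that $|f(x,u)-f_J(x,u)|\le C_1\varepsilon$ for all $x$ and $u\in B$, and put $\rho=30C_1\varepsilon$. The answer is $W=V_\rho(g)$.

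## 4. Proof of correctness.

No regularity of $K$ and no bound on $I$ are needed in this section.

**THEOREM 4.1.** *Assume H1 and H2. With probability at least $1-\varepsilon$, the following hold for all $x,x'\in K$ and all finite $T\ge1$.*

1. *If a $\rho$-trajectory of $g$ goes from $x$ to $x'$ in time $T$ within $K$, so does an $8\rho$-trajectory of $f$.*
2. *If a trajectory of $f$ goes from $x$ to $x'$ in time $T$ within $K$, so does a $\rho$-trajectory of $g$.*

*On this event, $V_0(f)\subseteq V_\rho(g)\subseteq V_{8\rho}(f)$ for every target and every $T\in[1,\infty]$.*

The case $T=\infty$ follows by applying the two claims to successive unit intervals. Increasing $J$ by a constant turns the tolerance $8\rho$ into the prescribed one.

### 4.1. The noise is small and avoids the boundary.

On $Q$ we have $g=f_J+N$, where
$$N=\sum_jN_j,\qquad N_j=\sum_{z\in\mathcal Z_j}(\xi_z/\pi_z-1)\,d_z.$$
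Call $z$ *uncertain* if $\pi_z<1$. Only uncertain zones contribute to $N$. Since $\delta_j^s\ge\varepsilon$, they satisfy
$$D(x_z)\ge\lambda(x_z)>a_j\ge J^6\delta_j.\tag{4.1}$$
In particular $1/\pi_z\le2D(x)/a_j$ for $x\in z^*$. By (3.2), for $k\le2$,
$$\delta_j^k|\nabla^kN_j(x)|\le CJ^{-6}\,\varepsilon\,\tau_jD(x)/\delta_j.\tag{4.2}$$
As $s\ge2\theta$, it follows that, whatever the draws,
$$|N|\le\delta_J^\theta,\qquad N=0\ \text{ where }D\le2\delta_J.\tag{4.3}$$

From now on, we consider only the levels with $a_j<1$, since $N_j=0$ at the others. At these levels $\delta_j$ tends to $0$ with $\varepsilon$.

### 4.2. Shallow trajectories are not far from extremals.

Let $R_h(x)$ be the set reached from $x$ at time $h$ by the trajectories of $f$, ignoring $K$. It is compact, because the velocity sets are compact and convex [1, Chapter 10]. The *depth* of a trajectory $\sigma$ on $[t,t']$ is
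$$\operatorname{dep}[t,t']=d\big(\sigma(t'),\ \mathbb R^n\setminus R_{t'-t}(\sigma(t))\big).$$

**LEMMA 4.2.** *If $t_0<\dots<t_k\le t_0+c_0$, then $\sum_i\operatorname{dep}[t_{i-1},t_i]\le2\operatorname{dep}[t_0,t_k]$.*

*Proof.* Any point $y$ within $\operatorname{dep}[t_1,t_2]$ of $\sigma(t_2)$ is reached from $\sigma(t_1)$ by some control. The flow of this control is a homeomorphism whose inverse is $e^{L(t_2-t_1)}$-Lipschitz. It maps the ball of radius $\operatorname{dep}[t_0,t_1]$ around $\sigma(t_1)$ onto a set containing the ball of radius $e^{-L(t_2-t_1)}\operatorname{dep}[t_0,t_1]$ around $y$. Hence
$$\operatorname{dep}[t_0,t_2]\ge\operatorname{dep}[t_1,t_2]+e^{-L(t_2-t_1)}\operatorname{dep}[t_0,t_1].$$
Iterate, and use $e^{Lc_0}\le2$. ∎

Put $\phi_j(x,u)=f_j(x,(1-C'\delta_j^s)u)$. By H2 and (3.2), a large enough constant $C'$ ensures
$$\phi_j(x,B)\subseteq f(x,B),\qquad|\phi_j-f|\le C\delta_j^s,\qquad|\nabla^2\phi_j|\le Cc_0^2\tau_j^{-2}.\tag{4.4}$$
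Write $\phi_j(x,u)=\tilde b(x)+\tilde A(x)u$. Then $\|\tilde A^{-1}\|\le2M$.

An *extremal of level $j$* is a trajectory $(\sigma^*,u^*)$ of $\phi_j$, of duration at most $\tau_j$, for which there is a nonzero $p(t)$ with
$$\dot p=-\nabla_x\phi_j(\sigma^*,u^*)^{\mathsf T}p,\qquad p\cdot\phi_j(\sigma^*,u^*)=\max_{u\in B}p\cdot\phi_j(\sigma^*,u)\quad\text{a.e.}$$
Thus $u^*=\tilde A^{\mathsf T}p/|\tilde A^{\mathsf T}p|$, and we may normalize so that $\frac12\le|p|\le2$. The maximum principle [1, Theorem 12.1] states that such a $p$ exists for every trajectory ending on the boundary of the set reachable at its final time.

**LEMMA 4.3.** *Let $h\le\tau_j$.*

1. *If an extremal $(\sigma^*,u^*)$ and a trajectory $(\sigma,u)$ of $\phi_j$ have the same starting point and the same duration $h$, then $\|u-u^*\|_{L^1}^2\le C\tau_j|\sigma(h)-\sigma^*(h)|$.*
2. *If a trajectory $(\sigma,u)$ of $f$ has duration $h$ and depth at most $\varepsilon\tau_j$, then some extremal of level $j$, with the same starting point and duration, satisfies $\|u-u^*\|_{L^1}\le C\delta_j$.*

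The first claim is the usual computation behind the strong convexity of short-time reachable sets [10].

*Proof.* Put $y=\sigma-\sigma^*$ and $m=\|u-u^*\|_{L^1}$. Gronwall's lemma gives $|y|\le Cm$. Since $|u|\le1=|u^*|$,
$$p\cdot\tilde A(\sigma^*)(u-u^*)=|\tilde A^{\mathsf T}p|\,(u^*\cdot u-1)\le-c|u-u^*|^2.$$
In the derivative of $p\cdot y$, the equation of $p$ cancels the term linear in $y$. By (4.4),
$$\tfrac{d}{dt}(p\cdot y)\le Cc_0^2\tau_j^{-2}|y|^2+C|y|\,|u-u^*|-c|u-u^*|^2.\tag{4.5}$$
Integrate, using $\tau_j\le c_0$ and $\int|u-u^*|^2\ge m^2/\tau_j$. We get $-2|y(h)|\le(Cc_0-c)m^2/\tau_j$, which proves the first claim for small $c_0$.

For the second claim, some point within $2\varepsilon\tau_j$ of $\sigma(h)$ is unreachable for $f$, hence for $\phi_j$ by (4.4). The trajectory $\sigma'$ of $\phi_j$ with control $u$ ends within $C\delta_j^s\tau_j$ of $\sigma(h)$. So the reachable set of $\phi_j$ has a boundary point within $C\delta_j^s\tau_j$ of $\sigma'(h)$. This point ends an extremal, and the first claim gives $\|u-u^*\|_{L^1}^2\le C\tau_j^2\delta_j^s\le C\delta_j^2$. ∎

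### 4.3. Extremals do not linger in a zone.

**LEMMA 4.4.** *If $\delta_j\le r\le c\,\nu(x)$, an extremal of level $j$ spends time at most $Cr/\nu(x)$ in the ball $B(x,r)$.*

*Proof.* In this ball, the speed is at least $\nu(x)-Cr\ge\nu(x)/2$, because $|u^*|=1$. It suffices to bound by $Cr$ the length travelled in the ball.

Put $v=\dot\sigma^*$. We have $u^*=\tilde A^{-1}(v-\tilde b)$ and $p/|\tilde A^{\mathsf T}p|=\tilde A^{-\mathsf T}u^*$. Differentiating the formula for $u^*$ gives
$$\dot u^*=(\mathrm{Id}-u^*u^{*\mathsf T})\big[(\nabla\tilde A\cdot v)^{\mathsf T}-\tilde A^{\mathsf T}(\nabla_x\phi_j)^{\mathsf T}\big]\tilde A^{-\mathsf T}u^*.$$
So $\dot v=(\nabla_x\phi_j)v+\tilde A\dot u^*$ is a fixed polynomial in $v$ and in the entries of $\phi_j$, $\tilde A^{-1}$ and $\nabla\phi_j$ at $\sigma^*$, all of which are bounded. Differentiating again,
$$|\ddot v|\le Cc_0^2\tau_j^{-2}|v|+C|\dot v|.$$

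Take as origin of time an instant where $|v|$ is minimal, and consider the part $t>0$ of the extremal, if any. Put $v_0=v(0)$ and $v_1=\dot v(0)$, so that $v_0\cdot v_1\ge0$.

Fix $t>0$, and let $S=|v_0|+t|v_1|$ and $m=\max_{[0,t]}|\ddot v|$. On $[0,t]$, both $|v|$ and $t|\dot v|$ are at most $S+mt^2$. Hence $mt^2\le Cc_0(S+mt^2)$, and for small $c_0$,
$$|v(t)-v_0-tv_1|\le mt^2\le S/4.$$
Let $\mathbf e=v_0/|v_0|+v_1/|v_1|$, omitting a term if its vector is zero. Then $|\mathbf e|\le2$ and $\mathbf e\cdot(v_0+tv_1)\ge S$. Therefore
$$\mathbf e\cdot v(t)\ge S/2\ge\tfrac25|v(t)|.$$
Integrating between the first and last visits to the ball bounds the length by $10r$. The part $t<0$ is symmetrical. ∎

### 4.4. The noise averages out along extremals.

For $x\in K$ with $D(x)\ge\delta_J$, write
$$H=c_0D(x),\qquad h_j=\tau_jD(x),\qquad U_x=B(x,D(x)/2)\subseteq K.$$

**LEMMA 4.5.** *Fix a constant $C_*$. With probability at least $1-\varepsilon$, the following holds for all such $x$, all $j$, and all extremals of level $j$ that start in $U_x$ and have duration $t\le h_j$. The function*
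$$G(t,y)=\int_0^tN_j(\sigma^*(t')+y,\,u^*(t'))\,dt'$$
*satisfies $|G|+\delta_j|\nabla_yG|\le\varepsilon h_j/J^2$ for $|y|\le C_*\delta_j$.*

*Proof.* First fix $j$, $x$, $y$ and the extremal. Each component of $G$ or of $\delta_j\nabla_yG$ is a sum $\sum(\xi_z/\pi_z-1)X_z$ over uncertain zones, with deterministic $X_z$. We have $|X_z|\le C\delta_j^st_z$, where $t_z$ is the time spent by $\sigma^*+y$ in $z^*$. Also $\sum t_z\le Ch_j$.

The extremal stays in $B(x,5D(x)/8)\subseteq K$. If $t_z>0$, it passes within $C\delta_j$ of $x_z$. Then (4.1) implies that $x_z\in K$, $D(x_z)\le3D(x)$ and $\nu(x_z)\ge J^6\delta_j$. By Lemma 4.4,
$$\frac{|X_z|}{\pi_z}\le C\delta_j^s\cdot\frac{\delta_j}{\nu(x_z)}\cdot\frac{\nu(x_z)D(x)}{a_j}=CJ^{-6}\varepsilon^2\delta_j^{-s}h_j.$$
So the independent centered terms are bounded by $CJ^{-6}\varepsilon h_j$. Their total variance is at most $\sum X_z^2/\pi_z\le CJ^{-6}\varepsilon^2h_j^2$. By Bernstein's inequality, a quarter of the claimed bound is exceeded with probability at most $Ce^{-cJ^2}$.

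To make this uniform, sort the data into classes by rounding $(x,y,t,\sigma^*(0),\sigma^*(t))$ to a grid of step $\varepsilon^{11}$. Choose one representative in each nonempty class. There are at most $e^{CJ}$ representatives over all levels, and they do not depend on the draws. With probability at least $1-\varepsilon$, they all satisfy the quarter bound.

Consider two data in one class. Run the second control, truncated or extended by zero, from the starting point of the first extremal and for its duration. This trajectory ends within $C\varepsilon^{11}$ of the end of the first extremal. By Lemma 4.3(1), the controls are $C\varepsilon^5$-close in $L^1$, so the two extremals are $C\varepsilon^5$-close uniformly. By (4.2), the values of $G$ and of $\delta_j\nabla_yG$ differ by at most $C\varepsilon^4$. This is negligible, since $\varepsilon h_j/J^2\ge\varepsilon^3$. ∎

We now work on the event of Lemma 4.5, with the constant $C_*$ given by the next proof.

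### 4.5. Collecting noise creates depth.

**LEMMA 4.6.** *Let $\sigma$ be a trajectory of $f$ and $\gamma$ a $\rho$-trajectory of $g$, with the same control $u$, on an interval of length at most $H$. Suppose that both stay in $U_x$ and that $|\gamma-\sigma|\le\rho$. If $E$ is the depth of $\sigma$ on this interval, then*
$$\Big|\int N(\gamma,u)\,dt\Big|\le\frac CJ\,(\varepsilon H+E).$$

*Proof.* Fix $j$. Consider first a subinterval of length at most $h_j$ on which the depth is at most $\varepsilon h_j$, and count time from its start. Let $(\sigma^*,u^*)$ be the extremal given by Lemma 4.3(2), and put $y=\gamma-\sigma^*$. Then $|y(0)|\le\rho\le C\delta_j$. By (4.3) and (4.4),
$$|\dot y|\le C\delta_j^\theta+C|y|+C|u-u^*|.$$
Since $\tau_j\delta_j^\theta\le\delta_j$, Gronwall's lemma gives
$$\sup|y|+\int|\dot y|\le C_*\delta_j.$$
This estimate did not use Lemma 4.5, and it defines $C_*$.

We use an integration by parts familiar from averaging (see for instance [5]):
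$$\tfrac d{dt}G(t,y(t))=N_j(\gamma,u^*)+\nabla_yG(t,y(t))\,\dot y.$$
It yields $|\int N_j(\gamma,u^*)|\le(1+C_*)\varepsilon h_j/J^2$. By (4.2) and $\|u-u^*\|_{L^1}\le C\delta_j$, replacing $u^*$ by $u$ changes the integral by at most $CJ^{-6}\varepsilon h_j$. On such a subinterval, therefore,
$$\Big|\int N_j(\gamma,u)\Big|\le C_2\,\varepsilon h_j/J^2.\tag{4.6}$$

Now cut the whole interval from left to right. End a piece as soon as its length reaches $h_j$, or the interval ends, or the norm of $\int N_j(\gamma,u)$ over the piece reaches $2C_2\varepsilon h_j/J^2$.

At most $2H/h_j$ pieces end for one of the first two reasons. By (4.6), every other piece has depth greater than $\varepsilon h_j$. By Lemma 4.2, there are at most $2E/(\varepsilon h_j)$ of those. The integral of $N_j$ over the whole interval is thus at most $4C_2(\varepsilon H+E)/J^2$ in norm. Sum over the levels. ∎

### 4.6. Both models join the same pairs of points.

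We first prove both claims of Theorem 4.1 for a starting point $x\in K$ with $D(x)\ge\delta_J$ and a duration $h\in[H/3,H]$. All the paths involved then stay in $U_x$, so the constraint holds automatically.

Let $\sigma$ be a trajectory of $f$ and $\gamma$ a $\rho$-trajectory of $g$, with the same control and starting point. Let $t_1$ be the first time, if any, at which $|\int_0^tN(\gamma,u)|=\varepsilon H$. Up to $t_1$, Gronwall's lemma gives
$$|\gamma-\sigma|\le2(\rho h+2C_1\varepsilon H)\le64C_1\varepsilon H\le\rho.\tag{4.7}$$
So Lemma 4.6 applies up to $t_1$.

*First claim.* Given $\gamma$, take $\sigma$ as above. If $t_1$ exists, Lemma 4.6 gives
$$\operatorname{dep}[0,t_1]\ge cJ\varepsilon H>|\gamma(t_1)-\sigma(t_1)|.$$
Hence $\gamma(t_1)\in R_{t_1}(x)$: this point is exactly reachable for the true model. Restart $\sigma$ from it and repeat, keeping the same $H$ and $U_x$. There are finitely many restarts, because $N$ is bounded.

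Applying (4.7) to the last stretch, we find a trajectory $\sigma'$ of $f$ from $x$ with $|\gamma(h)-\sigma'(h)|\le192C_1\varepsilon h$. Then
$$t\mapsto\sigma'(t)+\tfrac th\big(\gamma(h)-\sigma'(h)\big)$$
is an $8\rho$-trajectory of $f$ from $x$ to $\gamma(h)$.

*Second claim.* Let $x'\in R_h(x)$. We first find a trajectory $(\sigma,u)$ of $f$ from $x$, made of at most two arcs of depth zero, that ends within $\varepsilon h$ of $x'$.

Take any trajectory $\sigma_1$ from $x$ to $\partial R_h(x)$. By Lemma 4.2, all its subarcs have depth zero. The function $r(t)=d(x',R_{h-t}(\sigma_1(t)))$ is continuous, and $r(0)=0$. If $r(h)=0$, take $\sigma=\sigma_1$. Otherwise choose $t$ with $0<r(t)\le\varepsilon h$. Follow $\sigma_1$ until time $t$, then go to a point of $R_{h-t}(\sigma_1(t))$ nearest to $x'$. This is a boundary point, so the second arc has depth zero too.

For a constant vector $w$ with $|w|\le\rho$, solve $\dot\gamma_w=g(\gamma_w,u)+w$ from $x$. The time $t_1$ cannot exist, since Lemma 4.6, applied to each arc, would give $\varepsilon H\le2C\varepsilon H/J$. By (4.7), the continuous function $F(w)=\gamma_w(h)-x'-hw$ therefore satisfies
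$$|F(w)|\le2Lh(\rho h+2C_1\varepsilon H)+2C_1\varepsilon H+\varepsilon h\le\rho h.$$
By Brouwer's theorem, $w\mapsto-F(w)/h$ has a fixed point. For this $w$, we have $\gamma_w(h)=x'$.

*Any duration.* Let $\gamma$ be a path in $K$ of either kind, of duration $T\ge1$. Put $\bar D=\max(D,\delta_J)$. Cut $[0,T]$ in halves recursively, until each interval $[t,t+h]$ satisfies $h\le c_0\bar D(\gamma(t))$.

Each final interval has a parent that failed this test. Since $\bar D$ is $1$-Lipschitz, $2h>c_0\bar D(\gamma(t))-c_0Lh$, so $h\ge c_0\bar D(\gamma(t))/3$.

If $D(\gamma(t))\ge\delta_J$, replace the piece as above, which preserves its endpoints and duration. Otherwise $D\le2\delta_J$ along the piece, so $|g-f|\le C_1\varepsilon$ there by (4.3). The piece is then already a path of the required kind for the other model. Concatenating the pieces proves Theorem 4.1. ∎

## 5. Complexity.

**PROPOSITION 5.1.** *Under H1 and H2, the expected number of calls, and of values stored to describe $g$, is*
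$$O\big(I\,\varepsilon^{-\alpha}\log^7(1/\varepsilon)\big).$$
*These numbers never exceed $O(\varepsilon^{-n/s})$.*

*Proof.* A zone of level $j$ divided in Section 3.1 has $\lambda\le C\delta_j$ throughout, so it contributes at least $c\delta_j^{n-1}$ to $I$. That step therefore costs $O(I\varepsilon^{-(n-1)/s})$. The zones of the $\mathcal Z_j$ outside $Q$ number $O(\varepsilon^{-(n-1)/s})$.

For $x\in z\subseteq Q$, inequality (3.1) and $a_j\ge\delta_j$ give $\varepsilon+\lambda(x)\le C(a_j+\tilde\lambda(x_z))$. Hence $\pi_z\le Ca_j/(\varepsilon+\lambda(x))$. The expected number of such zones kept at level $j$ is at most
$$C\delta_j^{-n}\min(1,a_jI)\le CJ^6I\min\big(\delta_j^{-n},\ \varepsilon^{-2}\delta_j^{2s+\theta-n}\big).$$
If $n\le2s+\theta$, the last minimum is at most its value at $\delta_j^{2s+\theta}=\varepsilon^2$, which is $\varepsilon^{-n/(s+\theta/2)}$. Otherwise it is at most $\varepsilon^{-(n-\theta)/s}$, its value at $j=J$. Sum over the levels. The last claim simply counts all the zones. ∎

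### 5.1. Discussion.

Say that $\partial K$ has *finite Minkowski content* if $\mu\{x\in Q:D(x)\le r\}=O(r)$. This is the regular case discussed in [12], and it covers convex sets and Lipschitz domains. It implies $\int_Q(\varepsilon+D)^{-1}=O(\log(1/\varepsilon))$.

So $I=O(\log(1/\varepsilon))$ if, in addition, $K$ contains no marginal equilibrium. Such equilibria are usually harmless too. Let $f^R(x,u)=b(x)+RA(x)u$ be the model with control bound $R$.

**PROPOSITION 5.2.** *Assume H1, H2, and that $\partial K$ has finite Minkowski content. For almost every $R>0$, the model $f^R$ has $I=O(\log^4(1/\varepsilon))$, with a constant depending on $f$, $K$ and $R$.*

*Proof.* For $f^R$, we have $\nu(x)\ge\min\big(1,\,\big|R-|A(x)^{-1}b(x)|\big|/M\big)$. Moreover $\varepsilon+\lambda\ge\frac13(\varepsilon+\nu)(\varepsilon+D)$. Write $I_J$ for the value of $I$ at $\varepsilon=2^{-sJ}$. Integrating in $R$ first gives $\int I_J\,dR=O(J^2)$ on each bounded interval. Hence $\sum_JJ^{-4}I_J$ is finite for almost every $R$. ∎

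Some condition on $I$ is necessary. Take $K=Q$, $T=\infty$ and $f(x,u)=(1+2\varepsilon)e_1+u$, so that $V_\varepsilon(f)$ is empty. Subtracting from the drift a bump of height $2\varepsilon$ and width $C\varepsilon^{1/s}$ creates an equilibrium, hence a viable point. Detecting this bump takes $c\varepsilon^{-n/s}$ calls, even with randomization.

### 5.2. Lower bounds.

**THEOREM 5.3.** *Let $n\ge2$, $s\ge1$, and let $T$ be $1$ or $\infty$. There are a constant $M$, a set $K=Z$, and a family of models satisfying H1, H2 and $I=O(\log(1/\varepsilon))$, on which an answer at tolerance $\varepsilon$ requires, in the worst case:*

1. *$c\,\varepsilon^{-n/s}$ calls, for a deterministic algorithm;*
2. *$c\,\varepsilon^{-(n-1)/s}$ expected calls, for a randomized algorithm that succeeds with probability $2/3$;*
3. *$c\,\varepsilon^{-n/(s+1/2)}/\log(1/\varepsilon)$ expected calls for such an algorithm, if $s\ge2$.*

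*The algorithms may be adaptive.*

*Proof.* We use models of the form
$$f(x,u)=X(x)+(1+\beta(x))\nabla\ell(x)+u,$$
where $|\nabla\ell|=1$ and $X\cdot\nabla\ell$ is a constant $\ell_0$. A set $\Omega\subseteq K$ carries coordinates $(\zeta,y)\in[0,1]\times[0,1]^{n-1}$ in which $X=\partial_\zeta$. Take $Q=[0,1]^n$.

- For $T=1$: $K=Q$, $\ell=x_1$, $X=e_1/2$, $\Omega=K\cap\{x_1\ge\frac12\}$, and $(\zeta,y)=(2x_1-1,x_2,\dots,x_n)$.
- For $T=\infty$: let $(r,\varphi)$ be polar coordinates for $(x_1,x_2)$ around $(\frac12,\frac12)$. Take $K=\Omega=Q\cap\{\frac15\le r\le\frac25\}$, $\ell=r$, $X=2\pi\partial_\varphi$, and $(\zeta,y)=(\varphi/2\pi,5r-1,x_3,\dots,x_n)$. The drift is cut off smoothly away from $K$.

Divide the coordinate cube into $m^n$ cells. They form $m^{n-1}$ *rows* in the direction $\zeta$. Let $\psi_0:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to $1$ on $[\frac14,\frac34]$. Let $\Psi_i$ be the tensor product of $n$ copies of $\psi_0$, scaled to cell $i$.

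For a small constant $\kappa$, a parameter $a\in(0,1]$ and labels $\omega_i\in\{-1,0,1\}$, put
$$\varepsilon=\kappa am^{-s}/12,\qquad\tilde\beta=\kappa m^{-s}\sum_i\omega_i\Psi_i,\qquad\beta=3\varepsilon+\tilde\beta.$$
It suffices to treat these values of $\varepsilon$, since an answer remains valid at any larger tolerance. The models satisfy H1 and H2 uniformly, and $\nu\ge\frac14$ on $K$. A call reveals at most one label.

*(a) If the labels of some row sum to at most $-am/2$, then $V_0(f)$ meets $\Omega$.*

Start at the center of this row, at $\zeta=0$, and use $u=-\nabla\ell$. Then $|\dot y|\le C\kappa/m$. For small $\kappa$, the point $y$ stays during a unit of time in the central half of the row. There $\beta$ depends only on $\zeta$, and $\int_0^1\beta\,d\zeta\le0$.

For $T=1$, we have $\dot\zeta=1+2\beta$. Reaching $\zeta=1$ takes time $\int_0^1(1+2\beta)^{-1}d\zeta\ge1-2\int_0^1\beta\,d\zeta\ge1$.

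For $T=\infty$, we have $\dot\zeta=1$ and $\dot y_1=5\beta$, and the other coordinates are constant. Thus $y_1(1)\le y_1(0)$. Comparison for this scalar periodic equation gives $y_1(t+1)\le y_1(t)$ for all $t$. Also $y_1$ stays positive, because $\beta>0$ near $y_1=0$. So the trajectory stays in $K$.

*(b) Suppose that every initial sum of every row has absolute value at most $S$, where $S=0$ or $S\ge1$. If $m^{-s-1}S+(m^{-s}S)^2\le c\varepsilon$, then $V_\varepsilon(f)$ misses $\Omega$.*

Put $\bar\beta(y)=\int_0^1\tilde\beta\,d\zeta$ and $\chi=\int_0^\zeta\tilde\beta\,d\zeta'-\zeta\bar\beta$. The function $\chi$ is smooth, also in the periodic case, and
$$X\cdot\nabla\chi=\tilde\beta-\bar\beta,\qquad|\chi|+|\bar\beta|\le Cm^{-s-1}S,\qquad|\nabla\chi|\le Cm^{-s}S.$$
Along an $\varepsilon$-trajectory, put $d=u+\nabla\ell$, so that $d\cdot\nabla\ell\ge|d|^2/2$. Then
$$\tfrac d{dt}(\ell-\chi)\ge\ell_0+2\varepsilon+\bar\beta+\tfrac12|d|^2-|\nabla\chi|\,(|d|+Cm^{-s})\ge\ell_0+\varepsilon,$$
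where we used $\frac12|d|^2-|\nabla\chi||d|\ge-\frac12|\nabla\chi|^2$. Moreover $|\chi|\le\varepsilon/4$.

For $T=\infty$, staying in $K$ would make $\ell$ unbounded. For $T=1$, $\ell$ increases from a value at least $\frac12$, and would exceed $1$ at time $1$. This proves (b).

An answer must therefore distinguish case (a) from case (b).

For the first bound, take $a=1$ and run the algorithm with all labels $0$, which is case (b). If it makes fewer than $m^n/2$ calls, some row has at least half of its cells unvisited. Labelling those cells $-1$ gives case (a) with the same replies.

For the second bound, take $a=1$ and suppose that the algorithm makes at most $\mathcal N$ expected calls. When all labels are $0$, some row is visited with probability at most $\mathcal N/m^{n-1}$. Labelling this row $-1$ gives case (a), so $\mathcal N\ge m^{n-1}/3$.

For the third bound, take $a=C_3\sqrt{(\log m)/m}$ with $C_3$ large. Let $\mathbb P_0$ be the law of independent uniform labels $\pm1$. By Hoeffding's inequality, with probability $1-o(1)$ all initial sums have absolute value at most $S=\sqrt{2(n+1)m\log m}$. Case (b) then holds, because $C_3$ is large and $m^{1-2s}\log m=o(m^{-s-1/2})$ for $s\ge2$.

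Under $\mathbb P_0$, some row receives at most $\mathcal N/m^{n-1}$ expected calls. Define $\mathbb P_1$ by giving mean $-a$ to the independent labels of this row. Under $\mathbb P_1$, case (a) holds with probability $1-o(1)$. By the chain rule, the Kullback–Leibler divergence of the algorithm's transcript under $\mathbb P_0$ from its transcript under $\mathbb P_1$ is at most $Ca^2\mathcal N/m^{n-1}$. By Pinsker's inequality, it must be at least a positive constant. So $\mathcal N\ge cm^n/\log m$, where $m\ge c\,\varepsilon^{-1/(s+1/2)}$. ∎

## 6. Other applications of the data structure.

### 6.1. Inner approximation and measure of the kernel.

For almost every control bound, the tolerance on the velocity gives an error of the same order on the set. Fix $T$ and $Z$, and put $V(R)=V_0(f^R)$.

**PROPOSITION 6.1.** *Assume H1 and H2. Let $W^-$ and $W^+$ be answers at tolerance $\varepsilon$ for $f^{R-M\varepsilon}$ and $f^R$. Then $W^-\subseteq V(R)\subseteq W^+$. For almost every $R>0$, $\mu(W^+\setminus W^-)=O(\varepsilon)$, with a constant depending on the instance.*

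*Proof.* By H2, an error $w$ can be absorbed into the control, so $V_\varepsilon(f^R)\subseteq V(R+M\varepsilon)$. Hence
$$V(R-M\varepsilon)\subseteq W^-\subseteq V(R)\subseteq W^+\subseteq V(R+M\varepsilon).$$
The monotone function $R\mapsto\mu(V(R))$ is differentiable almost everywhere. ∎

### 6.2. Second-order systems.

In a mechanical system, the control acts on only half of the coordinates. Let $n=2k$, $x=(q,v)$, and
$$f(x,u)=\big(v,\ b(x)+A(x)u\big),\qquad u\in\mathbb R^k,\ |u|\le1.$$
Redefine $\nu(x)=\min(1,|v|^2)$, and with it $\lambda$ and $I$. For instance, $I=O(\log^2(1/\varepsilon))$ when $k\ge2$ and $K=Q$ is centered at the origin. Run the algorithm on $(b,A)$, with $c_0$ replaced by $c_0/J$ everywhere.

**THEOREM 6.2.** *Suppose that $b$ and the $k\times k$ matrix $A$ satisfy H1 and H2, with $s\ge2$. Then Theorem 4.1 holds for this system, and Proposition 5.1 holds with $\log^8$ in place of $\log^7$. The lower bounds of Theorem 5.3 hold within this class for $T=1$.*

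*Proof.* All the paths considered stay near $Q$, where $v$ is bounded. The inclusion in (4.4) still holds, since only the second block of $f$ is approximated. Apart from this inclusion, Section 4 used full actuation only in Lemmas 4.3(1) and 4.4. We replace these two steps. Here $\tau_j=c_0/J$.

*Replacement for Lemma 4.3(1).* Write $p=(p_1,p_2)$. Let $t_0$ minimize $|p_2|$, and normalize so that $|p(t_0)|=1$. We claim that $|p_2(t)|\ge c|t-t_0|$.

This is clear if $|p_2(t_0)|$ exceeds a small constant. Otherwise $\dot p=O(1)$ and $\dot p_2=-p_1+O(|p_2|)$ show that $\dot p_2$ stays close to $-p_1(t_0)$, which is almost a unit vector. Then $2|p_2(t)|\ge|p_2(t)-p_2(t_0)|\ge|t-t_0|/2$.

The last two terms of (4.5) now carry a factor $|p_2|$, and $|\nabla^2\phi_j|\le C$. Absorbing the middle term and integrating, we get, with the same $y$ and $m$,
$$\int|p_2|\,|u-u^*|^2\le C|y(h)|+Chm^2.$$
Apply the Cauchy–Schwarz inequality outside the interval $|t-t_0|\le\varepsilon^5$, where $\int|p_2|^{-1}\le CJ$. This gives $m^2\le C\varepsilon^{10}+CJ|y(h)|+CJhm^2$. Since $Jh\le c_0$,
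$$m^2\le C\varepsilon^{10}+CJ|y(h)|.$$
This suffices for both uses of Lemma 4.3(1). In Lemma 4.3(2), $|y(h)|\le C\delta_j^s\tau_j$ gives $m\le C\delta_j$. In Lemma 4.5, $|y(h)|\le C\varepsilon^{11}$ gives $m\le C\varepsilon^5$.

*Replacement for Lemma 4.4.* Let $x=(q,v)$ and $\eta=\min(1,|v|)$. Divide time into at most $C/\eta$ intervals of length at most $c\eta$. On an interval during which the extremal meets $B(x,r)$, its velocity coordinate stays within $\eta/2$ of $v$. Its position then advances in the direction of $v$ at rate at least $\eta/2$, so it spends time at most $4r/\eta$ in the ball. The total is at most $Cr/\eta^2=Cr/\nu(x)$.

The rest of Section 4 is unchanged. In Proposition 5.1, each $a_j$ is multiplied by $J$.

*Lower bounds.* In the proof of Theorem 5.3, take $K=[0,1]^n\cap\{v_1\ge\frac14\}$, $\ell=v_1$ and $X=(v,e_1/2)$, and restrict $u$ to the directions of $v$. Then $\nu\ge\frac1{16}$ on $K$.

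Let $\Omega$ be the set swept during a unit of time by the flow of $X$, starting from the points with $v_1=\frac12$ and all other coordinates in $[0,\frac14]$. Then $\Omega\subseteq K$. Take $\zeta=2v_1-1$, and let $y$ be four times the other initial coordinates.

The control $-\nabla\ell$ is allowed, so (a) holds. The functions $\tilde\beta$, $\bar\beta$ and $\chi$ extend smoothly by zero to $K\cap\{v_1\ge\frac12\}$, so (b) holds. The three counting arguments are unchanged. ∎

## 7. Conclusion and perspectives.

For the systems considered here, the dimension that a kd-tree saves on a single set cannot be saved deterministically on a whole viability problem. When $I$ is polylogarithmic, random thinning recovers a polynomial gain, with a guarantee that holds with high probability at all points at once. For $s\ge2$, its exponent is the best possible.

The following questions remain open:

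- the exact exponent for $1\le s<2$; for Lipschitz models and $n\ge3$, it lies between $n-1$ and $n-\frac12$;
- general underactuated systems and polyhedral control sets, for which Lemma 4.3 can fail;
- computing $V_\rho(g)$ with a number of arithmetic operations comparable to the number of calls;
- reducing the logarithms and the constants, which grow at least exponentially with $n$ in our analysis.
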